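\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\g}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the exact range of robustness to small trends for
continuous-time stationary models with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which power-law bounds on the covariance function, the trend and
the smoothing kernel guarantee that the central limit theorem for a smoothed
periodogram survives the addition of a trend. The condition is necessary and
sufficient, and it removes two long memory restrictions from a theorem of
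Ginovyan and Sahakyan (2016). For Gaussian models we prove robustness in a
strictly larger range, even under short memory. This range is described by a
quadratic inequality in the exponents, which is sharp except possibly in the
case of equality. The positive results also hold for tapered data.

\medskip\noindent
{\bf Keywords.} Trend; robustness; long memory; smoothed periodogram;
Toeplitz quadratic functional; critical exponent.
\end{abstract}

\section{Introduction}

A record from which the main trend has been removed may still contain a small
deterministic component. We describe such data by
\begin{equation}\label{model}
X(t)=Y(t)+M(t),\qquad 0\le t\le T,
\end{equation}
where $Y$ is a centered stationary process and $M$ is non-random. Whittle and
minimum contrast estimators depend on the data through integrals of the
periodogram against a smoothing function $g$. We ask how small $M$ must be in
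order to leave the limit law of these integrals unchanged.

In discrete time this question was studied by Heyde and Dai \cite{HD} (see also
Taniguchi and Kakizawa \cite{TK}, Section 6.4). Ginovyan and Sahakyan
\cite{GS16} treated continuous time and widened the range of exponents. Suppose
that the trend is $O(t^{-\be})$, that the Fourier transform of $g$ is
$O(|t|^{-\g})$, and that the smoothed periodogram of $Y$ obeys the usual central
limit theorem. Their Theorem 3.1 shows that the trend is negligible when
$\be>1/4$, $2\be+\g>3/2$, and the covariance function $r$ of $Y$ satisfies one of
two conditions:
\begin{itemize}
\item[(i)] $r\in L^1(\R)$ and $\be+\g>1$;
\item[(ii)] $r(t)=O(|t|^{-\al})$ with $0<\al\le1$ and $\al+\g\ge3/2$, and in
addition $\al+2\be>1$ when $\be<1<\g$.
\end{itemize}
A version for tapered data is given in Ginovyan and Sahakyan \cite{GS21},
Section 6. Larger trends can be handled by changing the estimator, for example by
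trimming low frequencies (see Hurvich et al.\ \cite{HLS}, McCloskey and Perron
\cite{MP}). For the problem posed in \cite{GS16} we know of no wider range of
exponents, and of no converse.

In this paper we find the exact range. Take $\be\le1$, and put $\al=1$ when $r$
is integrable. We show that (i) and (ii) can be replaced by the single inequality
\[
\al+2\be+2\g>3,
\]
and that this inequality and the conditions $\be>1/4$, $2\be+\g>3/2$ are all
necessary. If $Y$ is Gaussian, the central limit theorem itself carries further
information about the model, and the threshold becomes
\[
\al+2\be+2\g+\al\,(2\be+\g-3/2)>3 .
\]
Gaussian counterexamples exist whenever the left side is less than $3$.

We write $C,c$ for positive constants that may change at each occurrence,
$\|\cdot\|_p$ for the norm in $L^p(\R)$, and $\|\xi\|=(E|\xi|^2)^{1/2}$ for a
random variable $\xi$. The Fourier transform is
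$\widehat\phi(t)=\int e^{i\la t}\phi(\la)\,d\la$.

Section \ref{S2} lists the assumptions on the model. The results are stated and
discussed in Section \ref{S3}, and proved in Section \ref{S4}.

\section{The model: memory, trend and smoothing function}\label{S2}

Throughout, $\{Y(t),\,t\in\R\}$ is a real, centered, measurable, second-order
stationary process with spectral density $f$ and covariance function
$r=\widehat f$. We put $F(d\la)=f(\la)\,d\la$. The smoothing function $g$ is
real, even and integrable, so the kernel $a=\widehat g$ is real, even, bounded
and continuous. The trend $M$ is real and locally integrable on $[0,\infty)$.

Given $0\le\al\le1$, $0<\be\le1$ and $\g>0$, we use the conditions
\begin{align}
\int_0^T|r(t)|\,dt&\le CT^{1-\al},&& T\ge1,\label{A1}\\
\int_T^{2T}M^2(t)\,dt&\le CT^{1-2\be},&& T\ge1,\label{A2}\\
|a(t)|&\le C(1+|t|)^{-\g},&& t\in\R.\label{A3}
\end{align}
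For $\al=1$, condition \eqref{A1} says that $r\in L^1(\R)$, that is, that $Y$ has
short or intermediate memory. Values $\al<1$ allow long memory, and for $\al=0$
the condition always holds.

The bounds used in \cite{GS16} are pointwise:
\begin{equation}\label{P}
|r(t)|\le Ct^{-\al},\qquad |M(t)|\le Ct^{-\be},\qquad t>0 .
\end{equation}
They imply \eqref{A2}, and also \eqref{A1} if $\al<1$. For $\al=1$ they give
\eqref{A1} with every smaller exponent. This is enough, because our sufficient
conditions are strict inequalities. A trend that decays faster than $1/t$ is
assigned the exponent $\be=1$.

A standard long memory example is the fractional Riesz--Bessel motion, the
Gaussian process with
\begin{equation}\label{frb}
f(\la)=c\,|\la|^{-2d}(1+\la^2)^{-v},\qquad 0<d<1/2,\quad v>1/2 .
\end{equation}
Its covariance function is of exact order $t^{2d-1}$ (see \cite{GS16},
Section 2), so $\al=1-2d$.

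\section{The approach and results}\label{S3}

A \emph{taper} is a real function $h$ of bounded variation that vanishes outside
$[0,1]$ and has $\|h\|_2=1$. The non-tapered case is $h=\one_{[0,1]}$. With
$h_T(t)=h(t/T)$, let
\[
I_{T,X}(\la)=\frac1{2\pi T}\Big|\int_0^Te^{i\la t}h_T(t)X(t)\,dt\Big|^2,
\]
and define $I_{T,Y}$ in the same way. The asymptotic theory of estimators based
on the smoothed periodogram rests on the relation
\begin{equation}\label{clt}
T^{1/2}\int_\R g(\la)\,[I_{T,Y}(\la)-f(\la)]\,d\la
\overset{d}{\longrightarrow}N(0,\sigma^2)\quad\text{as } T\to\infty .
\end{equation}
In the non-tapered case the usual value of the variance is
\begin{equation}\label{sigma}
\sigma^2=4\pi\int_\R f^2(\la)g^2(\la)\,d\la .
\end{equation}
(The constant $16\pi^3$ in \cite{GS16} corresponds to $2\pi$ times the left side
of \eqref{clt}.) Thus $fg\in L^2(\R)$ is among the hypotheses of \cite{GS16}.

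The effect of the trend is measured by
\[
D_T=T^{1/2}\int_\R g(\la)\,[I_{T,X}(\la)-I_{T,Y}(\la)]\,d\la .
\]
As in \cite{HD,GS16}, we write $D_T=B_T+L_T$, where
\begin{align*}
B_T&=\frac1{2\pi\sqrt T}\int_0^T\!\!\int_0^T h_T(t)h_T(s)M(t)M(s)a(t-s)\,dt\,ds,\\
L_T&=\frac1{\pi\sqrt T}\int_0^T\!\!\int_0^T h_T(t)h_T(s)M(t)Y(s)a(t-s)\,dt\,ds .
\end{align*}
In \cite{GS16} the variance of $L_T$ is estimated through $|a|$, $|r|$ and $|M|$.
This discards the cancellation expressed by $fg\in L^2(\R)$. We retain it by
splitting $L_T$ into a stationary part and an edge part.

\begin{thm}\label{T1}
Let $fg\in L^2(\R)$, and let \eqref{A1}--\eqref{A3} hold with
\begin{equation}\label{B}
\be>1/4,\qquad 2\be+\g>3/2
\end{equation}
and
\begin{equation}\label{C}
\al+2\be+2\g>3 .
\end{equation}
Then, for every taper, $ED_T^2=O(T^{-\ep})$ with some $\ep>0$. In particular, if
\eqref{clt} holds, then it also holds with $I_{T,X}$ in place of $I_{T,Y}$.
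\end{thm}

The next result involves the trace of the squared product of the truncated
Toeplitz operators with kernels $a$ and $r$:
\[
\tau(T)=\int_{[0,T]^4}a(t-s)\,a(t'-s')\,r(t-t')\,r(s-s')\,dt\,ds\,dt'\,ds' .
\]

\begin{thm}\label{T2}
Suppose that $Y$ is Gaussian and satisfies \eqref{clt} in the non-tapered case,
or, more generally, that $\tau(T)=O(T)$. Then Theorem \ref{T1} remains true with
\eqref{C} replaced by
\begin{equation}\label{G}
\al+2\be+2\g+\al\,(2\be+\g-3/2)>3 .
\end{equation}
\end{thm}

We call $(Y,g,M)$ a \emph{counterexample} for $(\al,\be,\g)$ if $Y$ is strictly
stationary, the bounds \eqref{A3} and \eqref{P} hold, and in the non-tapered case
\eqref{clt}--\eqref{sigma} hold for $I_{T,Y}$, with $0<\sigma^2<\infty$, but fail
for $I_{T,X}$. In particular, $D_T$ does not then tend to zero in probability.

\begin{thm}\label{T3}
Let $\al,\be\in(0,1]$ and $\g>0$.
\begin{itemize}
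\item[(a)] If \eqref{B} fails, there is a Gaussian counterexample in which $r$ is
a Schwartz function.
\item[(b)] If \eqref{B} holds and $\al+2\be+2\g\le3$, there is a counterexample.
\item[(c)] If \eqref{B} holds and the left side of \eqref{G} is less than $3$,
there is a Gaussian counterexample.
\end{itemize}
In (c), and in (b) with strict inequality, one can have $r\in L^1(\R)$ when
$\al=1$, and $M$ bounded and supported in $[0,1]$ when $\be=1$.
\end{thm}

Thus \eqref{B} and \eqref{C} are necessary and sufficient for the robustness of
all models satisfying \eqref{A3}, \eqref{P}, \eqref{clt} and \eqref{sigma}. For
Gaussian models the only case that we leave undecided is equality in \eqref{G}.
Our last result describes what happens at $\be=1/4$.

\begin{thm}\label{T4}
Let the assumptions of Theorem \ref{T1} or Theorem \ref{T2} hold, with $\be=1/4$
instead of $\be>1/4$. (Then $\g>1$, and we take $g$ continuous.) Then
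$E(D_T-B_T)^2\to0$. Hence $D_T\to0$ in probability if and only if $B_T\to0$, and
this is so whenever $\int_0^TM^2(t)\,dt=o(T^{1/2})$. In the non-tapered case, for
$M(t)=At^{-1/4}\cos\la_0t$ with $\la_0>0$, we have $D_T\to A^2g(\la_0)$ in mean
square.
\end{thm}

\begin{rem}
Put $\Delta=2\be+\g-3/2>0$. Conditions \eqref{C} and \eqref{G} read
\[
\al+\g>3/2-\Delta\qquad\text{and}\qquad \al+\g>3/2-(1+\al)\Delta .
\]
So Theorem \ref{T1} contains case (ii) of the Introduction, and needs neither
$\al+\g\ge3/2$ nor $\al+2\be>1$. For example, if $\al=\g=1/2$, then (ii) applies
to no value of $\be$. The critical value of $\be$ is then $3/4$ for general
models and $2/3$ for Gaussian ones. If $\be>1/4$ and $\be+\g>3/2$, we may take
$\al=0$, and no assumption on the memory is needed.
\end{rem}

\begin{rem}
For $r\in L^1(\R)$, condition \eqref{C} is the inequality $\be+\g>1$ of case (i).
By Theorem \ref{T3}, the constant $1$ cannot be lowered in general. For Gaussian
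models, Theorem \ref{T2} replaces this inequality by $4\be+3\g>7/2$, which is
weaker under \eqref{B}.
\end{rem}

\begin{rem}
Consider Whittle estimation of $\theta=(d,v,c)$ in the model \eqref{frb}, with an
even Schwartz weight $w$. The components of $g=w\,\partial_\theta f^{-1}$ have
the form $|\la|^{2d}(\log|\la|)^jw_1(\la)$, where $j\in\{0,1\}$ and $w_1$ is a
Schwartz function. Hence $fg\in L^2(\R)$, and \eqref{A3} holds for all $\g<1+2d$.
With $\g=1+d$, condition \eqref{C} holds automatically. So $\be>1/4$ suffices for
every $d$, whereas for $d>1/4$ condition (ii) requires $\be>d$. By Theorem
\ref{T4}, the value $1/4$ is exact for this model.
\end{rem}

\section{Proofs of the main results}\label{S4}

We put $\bar\g=\min(\g,1)$, so that \eqref{B} is equivalent to
$2\be+\bar\g>3/2$. The notation $x_T\preceq T^{\theta}$ means that
$x_T=O(T^{\theta+\ep})$ for every $\ep>0$.

\subsection{Proof of Theorem \ref{T1}}

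The memory of $Y$ enters only through an estimate of the form
\begin{equation}\label{block}
\Big\|\int_u^{u'}a(v)Y(v)\,dv\Big\|\le Cu^{-\rho},\qquad 1\le u\le u'\le2u,
\end{equation}
where $\rho$ is real. This estimate remains true when $\rho$ is decreased.

\begin{lem}\label{L1}
Let $fg\in L^2(\R)$, and assume \eqref{A2}, \eqref{A3} and \eqref{B}. If
\eqref{block} holds with some $\rho>1/2-\be$, then $ED_T^2=O(T^{-\ep})$ for some
$\ep>0$.
\end{lem}

\begin{proof}
Let $M_0=M\one_{[0,1]}$ and $M_j=M\one_{(2^{j-1},2^j]}$ for $j\ge1$. By
\eqref{A2},
\begin{equation}\label{Mj}
\|M_j\|_1\le C2^{j(1-\be)}\quad(j\ge0),\qquad
\|M_j\|_2\le C2^{j(1/2-\be)}\quad(j\ge1).
\end{equation}
Only the $O(\log T)$ indices with $2^j\le2T$ occur below.

\emph{Estimate of $B_T$.} For $i\le j$ let
$b_{ij}=\iint|M_i(t)M_j(s)a(t-s)|\,dt\,ds$. The numbers $b_{00}$ and $b_{01}$ are
finite. If $j\ge i+2$, then $|t-s|\ge2^{j-2}$ in the integral. Since $\be\le1$,
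\[
b_{ij}\le C2^{-j\g}\|M_i\|_1\|M_j\|_1\le C2^{j(2-2\be-\g)} .
\]
If $1\le i\le j\le i+1$, Young's inequality gives
\[
b_{ij}\le\|M_i\|_2\|M_j\|_2\int_{|v|\le2^j}|a(v)|\,dv\le Cj\,2^{j(2-2\be-\bar\g)} .
\]
Hence $|B_T|\preceq T^{\max(-1/2,\ 3/2-2\be-\bar\g)}$, and this exponent is
negative.

\emph{Estimate of $L_T$.} Put $S(t;u,u')=\int_u^{u'}a(v)Y(t+v)\,dv$. Its norm
does not depend on $t$. Since $a$ and $r$ are even, the norm is also unchanged
when $(u,u')$ is replaced by $(-u',-u)$. As $h$ has bounded variation, there is a
finite signed measure $\nu$ on $[0,1]$ with $h(x)=\int\one_{[0,y]}(x)\,\nu(dy)$
for almost all $x$. Therefore
\begin{equation}\label{LZ}
L_T=\frac1{\pi\sqrt T}\int_0^Th_T(t)M(t)Z_T(t)\,dt,\qquad
Z_T(t)=\int S(t;-t,yT-t)\,\nu(dy).
\end{equation}

{\bf Case 1: $\be>1/2$.} We may assume $1/2-\be<\rho<0$. Summing \eqref{block}
over dyadic intervals gives $\|Z_T(t)\|\le CT^{-\rho}$ for $0\le t\le T$. By
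\eqref{Mj} and Minkowski's inequality, $\|L_T\|\preceq T^{1/2-\be-\rho}$, as
required.

{\bf Case 2: $\be\le1/2$.} Now $\g>1/2$ and $\rho>0$, and we may assume
$\rho<1/2$. By \eqref{block}, $S(t;0,u)$ converges in mean square as
$u\to\pm\infty$, with error at most $C(1+|u|)^{-\rho}$. Let
$Z(t)=S(t;-\infty,\infty)$.

The transfer functions $\int_{-u}^ua(v)e^{i\la v}dv$ thus converge in $L^2(F)$.
Since $a\in L^2(\R)$, they also converge to $2\pi g$ in $L^2(\R)$. The two limits
agree $F$-almost everywhere. So $Z$ is stationary with spectral density
$4\pi^2fg^2$.

Treating $t\le yT$ and $t>yT$ separately, we get from the error bound that
\[
\big\|S(t;-t,yT-t)-\one_{[0,y]}(t/T)Z(t)\big\|
\le C(1+t)^{-\rho}+C(1+|t-yT|)^{-\rho}.
\]
By \eqref{Mj} and the Cauchy--Schwarz inequality,
$\int|M_j(t)|(1+|t-x|)^{-\rho}dt\le C2^{j(1-\be-\rho)}$ uniformly in $x\in\R$,
and $1-\be-\rho>0$. Put $P_T=h_T^2M\one_{(1,T]}$. The integral of $h_T^2MZ$ over
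$[0,1]$ has bounded norm, so \eqref{LZ} yields
\begin{equation}\label{LV}
\|L_T\|\le CT^{1/2-\be-\rho}+C(V_T/T)^{1/2},\qquad
V_T=\int_\R fg^2|\widehat P_T|^2\,d\la .
\end{equation}
We have $\|P_T\|_1\preceq T^{1-\be}$ and $\|P_T\|_2\preceq T^{1/2-\be}$. By the
Plancherel theorem and Young's inequality,
\begin{align*}
\|g\widehat P_T\|_2=C\|a*P_T\|_2
&\le C\|a\one_{\{|v|\le T\}}\|_1\|P_T\|_2+C\|a\one_{\{|v|>T\}}\|_2\|P_T\|_1\\
&\preceq T^{3/2-\be-\bar\g}.
\end{align*}
Consequently
\[
V_T\le\|fg\|_2\,\|P_T\|_1\,\|g\widehat P_T\|_2\preceq T^{5/2-2\be-\bar\g}.
\]
The last exponent is less than $1$, and the lemma follows from \eqref{LV}.
\end{proof}

By \eqref{A1} and \eqref{A3}, the square of the left side of \eqref{block} is at
most $Cu^{1-2\g}\int_0^u|r(t)|\,dt\le Cu^{2-\al-2\g}$. So \eqref{block} holds with
$\rho=\g+\al/2-1$. For this value, $\rho>1/2-\be$ is exactly \eqref{C}. Lemma
\ref{L1} now gives Theorem \ref{T1}. \qed

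\subsection{Proof of Theorem \ref{T2}}

First let $Y$ be Gaussian and satisfy the non-tapered relation \eqref{clt}. Put
\[
Q_T=\int_0^T\!\!\int_0^Ta(t-s)Y(t)Y(s)\,dt\,ds=2\pi T\int_\R gI_{T,Y}\,d\la,
\]
and let $Q_T'$ be an independent copy. The variables $T^{-1/2}(Q_T-Q_T')$ converge
in distribution and have variance $4\tau(T)/T$. Each is a weighted sum of
independent centered $\chi^2_1$ variables, so its fourth moment is at most $15$
times its squared variance. The Paley--Zygmund inequality then shows that the
variances stay bounded. Thus, under either assumption of the theorem,
\begin{equation}\label{trace}
\tau(T)\le CT,\qquad T\ge1 .
\end{equation}

For $\al=0$, conditions \eqref{G} and \eqref{C} coincide. So let $\al>0$, and put
\begin{equation}\label{kappa}
p=2+\frac2\al\ge4,\qquad \kappa=\frac{5-2\g}{p}=\frac{\al\,(5/2-\g)}{1+\al}.
\end{equation}
A direct calculation gives
\begin{equation}\label{equiv}
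(1+\al)(\kappa+2\be+2\g-3)=\al+2\be+2\g+\al(2\be+\g-3/2)-3 .
\end{equation}
By Lemma \ref{L1}, it is therefore enough to prove \eqref{block} with
$\rho=\g+\kappa/2-1$. We begin with a smooth version of that estimate.

\begin{lem}\label{L2}
Assume \eqref{A1} with $\al>0$, \eqref{A3} and \eqref{trace}. Let $u\ge1$. Let
$\chi\in C^2(\R)$ be supported in an interval $J\subset[u,2u]$ of length $\ell>0$,
with $|\chi^{(n)}|\le C\ell^{-n}$ for $n=0,1,2$. Then
\[
\Big\|\int a(v)\chi(v)Y(v)\,dv\Big\|^2\le C(\ell/u)^{1-3/p}\,u^{2-2\g-\kappa}.
\]
\end{lem}

\begin{proof}
Let $\Phi=\widehat{a\chi}$. Partition $\R$ into intervals $I_j$ of length $1/u$,
discard those with $F(I_j)=0$, and put
\[
m_j=F(I_j),\qquad \phi_j=\frac1{m_j}\int_{I_j}|\Phi|^2\,dF .
\]
We must estimate $\sum m_j\phi_j$. We do so by interpolating between $\sum\phi_j$
and $\sum m_j^p\phi_j$.

\emph{Step 1: the unweighted sum.} As in Gallagher's proof of the large sieve
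\cite{Ga}, we use the inequality
$\sup_{I_j}|\Phi|^2\le\int_{I_j}(u|\Phi|^2+2|\Phi\Phi'|)\,d\la$. Since
$\|\Phi'\|_2\le2u\|\Phi\|_2$, it gives
\begin{equation}\label{s1}
\sum_j\phi_j\le Cu\|a\chi\|_2^2\le C\ell\,u^{1-2\g}.
\end{equation}

\emph{Step 2: the spread of $F$ within $I_j$.} For every $x\in\R$ and $T\ge1$,
\[
\int\Big|\int_0^Te^{i(\la-x)t}dt\Big|^2F(d\la)\le2T\int_0^T|r(t)|\,dt\le CT^{2-\al}.
\]
The integrand on the left is at least $cT^2$ when $|\la-x|\le1/T$. As $F$ is
finite, it follows that $F([x-z,x+z])\le C_0z^\al$ for all $x$ and all $z>0$. With
$z=(m_j/(2C_0))^{1/\al}$, at least half of the mass of $I_j$ lies farther than $z$
from any given point. Hence
\begin{equation}\label{spread}
\int_{I_j}\int_{I_j}|\mu-\mu'|^2F(d\mu)F(d\mu')\ge c\,m_j^p .
\end{equation}

\emph{Step 3: a formula for the trace.} Inserting $r=\widehat f$ in the definition
of $\tau$, we get
\begin{gather}
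\tau(v)=\iint|K_v(\la,\mu)|^2F(d\la)F(d\mu),\label{tauK}\\
K_v(\la,\mu)=\int_{-v/2}^{v/2}\int_{-v/2}^{v/2}a(t-s)e^{i\la t-i\mu s}\,dt\,ds .
\notag
\end{gather}
Let $\omega=(\la+\mu)/2$ and $\delta=(\la-\mu)/2$. In the variables $x=t-s$ and
$(t+s)/2$,
\[
K_v(\la,\mu)=2\int_0^va(x)\cos(\omega x)\,\frac{\sin\delta(v-x)}{\delta}\,dx ,
\]
where the fraction is $v-x$ if $\delta=0$. Therefore
\begin{equation}\label{ode}
(\partial_v^2+\delta^2)K_v(\la,\mu)=2a(v)\cos\omega v,\qquad v>0 .
\end{equation}

\emph{Step 4: the weighted sum.} Equation \eqref{ode} controls only a cosine
transform of $a$. We recover $\Phi$ from two nearby frequencies. Take
$\la,\mu,\mu'\in I_j$ with $\mu\ne\mu'$. Define $\omega',\delta'$ from
$(\la,\mu')$ as above, and put $\eta=(\mu'-\mu)/2$. Writing the cosines as sums of
exponentials, one checks that
\[
e^{i\la v}\sin\eta v=i\big(e^{i\delta'v}\cos\omega v-e^{i\delta v}\cos\omega'v\big).
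\]
Hence
\begin{equation}\label{PhiK}
\Phi(\la)=i\int_J\vartheta_1(v)a(v)\cos\omega v\,dv
-i\int_J\vartheta_2(v)a(v)\cos\omega'v\,dv,
\end{equation}
where $\vartheta_1(v)=\chi(v)e^{i\delta'v}/\sin\eta v$ and
$\vartheta_2(v)=\chi(v)e^{i\delta v}/\sin\eta v$.

On $J$ we have $|\eta|u\le|\eta v|\le1$. Also $|\delta|,|\delta'|\le1/u\le1/\ell$.
So the $n$-th derivatives of $\vartheta_1$ and $\vartheta_2$ are bounded by
$C(|\eta|u)^{-1}\ell^{-n}$ for $n=0,1,2$. Substitute \eqref{ode} into \eqref{PhiK}
and integrate by parts twice. There are no boundary terms, and the
Cauchy--Schwarz inequality gives
\[
|\mu-\mu'|^2|\Phi(\la)|^2\le\frac C{u^2\ell^3}
\int_J\big(|K_v(\la,\mu)|^2+|K_v(\la,\mu')|^2\big)\,dv .
\]
Integrate this over $I_j^3$ with respect to $F\otimes F\otimes F$, apply
\eqref{spread}, and divide by $m_j$:
\[
m_j^p\phi_j\le\frac C{u^2\ell^3}\int_J\int_{I_j}\int_{I_j}
|K_v(\la,\mu)|^2F(d\la)F(d\mu)\,dv .
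\]
Summing over $j$ and using \eqref{tauK} and \eqref{trace}, we obtain
\begin{equation}\label{s2}
\sum_jm_j^p\phi_j\le\frac C{u^2\ell^3}\int_J\tau(v)\,dv\le\frac C{u\ell^2}.
\end{equation}

Finally, by \eqref{s1}, \eqref{s2} and H\"older's inequality,
\[
\sum_jm_j\phi_j\le C(\ell u^{1-2\g})^{1-1/p}(u\ell^2)^{-1/p}
=C(\ell/u)^{1-3/p}u^{2-2\g-\kappa}. \qedhere
\]
\end{proof}

Now let $1\le u<u'\le2u$. Take a smooth dyadic partition of unity
$\one_{(u,u')}=\sum_{n\in\mathbb Z}\chi_n$ that accumulates at the two endpoints.
Each $\chi_n$ satisfies the assumptions of Lemma \ref{L2} with absolute constants
and with $\ell\le C2^{-|n|}u$. Since $p>3$, the square roots of the resulting
bounds are summable over $n$. This gives \eqref{block} with $\rho=\g+\kappa/2-1$,
and Theorem \ref{T2} follows. \qed

\subsection{Proof of Theorem \ref{T3}}

In this subsection $h=\one_{[0,1]}$. For a process $U$ write
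\[
d_T(U;x)=\int_0^Te^{-ixt}U(t)\,dt,\qquad Q_T(U;g)=\int_\R g(x)|d_T(U;x)|^2dx .
\]
We use two elementary bounds. First, if $U$ is a real or complex second-order
stationary process whose spectrum lies at distance at least $z$ from $x$, then
\begin{equation}\label{far}
\|d_T(U;x)\|\le2\|U(0)\|/z .
\end{equation}
Second, let $b$ be a Schwartz function. Let $\Xi$ be a random field with
$E|\Xi(t,s)|\le\omega(t-s)$, where $\omega$ grows at most linearly, and suppose
that $\int_\R b(t-s)\Xi(t,s)\,ds=0$ almost surely for each $t$. Replacing the
range $s\in[0,T]$ by its complement, we get
\begin{equation}\label{edge}
E\Big|\int_0^T\!\!\int_0^Tb(t-s)\Xi(t,s)\,ds\,dt\Big|
\le\int_\R|b(v)|\,\omega(v)\min(|v|,T)\,dv .
\end{equation}

Fix a non-zero even smooth function $f_0\ge0$ supported in $\{1\le|\la|\le2\}$.
Let $Y_0$ be Gaussian with spectral density $f_0$ and covariance function $r_0$.
For every real even $g_0\in C_c^\infty(\R)$, the pair $(Y_0,g_0)$ satisfies
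\eqref{clt}--\eqref{sigma}. This is classical, and we recall the argument. With
$a_0=\widehat g_0$,
\begin{gather*}
EQ_T(Y_0;g_0)=\int_{-T}^T(T-|v|)a_0(v)r_0(v)\,dv=2\pi T\int f_0g_0\,d\la+O(1),\\
T^{-1}\operatorname{Var}Q_T(Y_0;g_0)\to2(a_0*r_0*a_0*r_0)(0)
=16\pi^3\int f_0^2g_0^2\,d\la .
\end{gather*}
The centered functional is a sum of independent centered $\chi_1^2$ variables with
weights bounded by $\|a_0\|_1\|r_0\|_1$, so Lyapunov's theorem applies.

If \eqref{clt} held for both $Y$ and $X$, then for $\xi\sim N(0,\sigma^2)$ and all
$K>0$ we would have $\limsup P(|D_T|\ge K)\le2P(|\xi|\ge K/2)$. Once $Y$ and $g$
are fixed and \eqref{clt} is verified for $Y$, it is therefore enough to find, for
each $K$, an admissible trend with
\begin{equation}\label{goal}
\limsup_{T\to\infty}P(|D_T|\ge K)\ge1/96 .
\end{equation}

\medskip\noindent
\emph{Proof of (a).} Take $Y=Y_0$, $M(t)=A(1+t)^{-\be}$ and
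\[
a(t)=(1+t^2)^{-\g/2}=\frac1{\Gamma(\g/2)}\int_0^\infty e^{-x(1+t^2)}x^{\g/2-1}dx .
\]
Then $g$ is a mixture of centered normal densities. It is positive, integrable,
and smooth away from $0$. Choose an even $g_0\in C_c^\infty(\R)$ that equals $g$ on
$\{1/2\le|\la|\le3\}$. By \eqref{far}, $E|Q_T(Y;g-g_0)|\le C$. So
\eqref{clt}--\eqref{sigma} hold for $(Y,g)$.

Since $a$ and $M$ are positive and \eqref{B} fails,
\[
B_T\ge cA^2T^{-1/2-2\be}\max(T,T^{2-\g})\ge cA^2,\qquad T\ge1 .
\]
The variable $L_T$ is symmetric, so $P(D_T\ge cA^2)\ge1/2$. For large $A$ this
gives \eqref{goal}.

\medskip\noindent
\emph{Proof of (b) and (c).} In both cases the assumptions imply $\al+\g<3/2$. We
give $f$ a sequence of narrow peaks, and near each peak we make $g$ odd about its
center. This symmetry hides the peak from the quadratic functional of $Y$, but not
from $L_T$.

\emph{Step 1: the construction.} Put $q=1$ in case (b), and
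$q=(5/2-\g)/(1+\al)>1$ in case (c). For $k\ge1$ let
\[
T_k=\la_k=4^k,\qquad \ep_k=T_k^{-q},\qquad m_k=\eta_k\ep_k^\al .
\]
Here $\eta_k=1$ in case (b) with $\al+2\be+2\g=3$, and $\eta_k=k^{-2}$ otherwise.
In case (c) we have $q\al=\kappa$. In view of \eqref{equiv},
\begin{equation}\label{size}
\inf_k\,m_k^{1/2}T_k^{3/2-\be-\g}>0
\end{equation}
in all cases, and this sequence tends to infinity when $\eta_k=k^{-2}$.

Let $\varphi$ be an even smooth probability density supported in $[-1/2,1/2]$. Let
$\xi_k,\xi_k'$ be real centered stationary Gaussian processes with spectral
density $\varphi$, and let $\Theta_k$ be uniform on $[0,2\pi]$. All these objects
and $Y_0$ are independent. Define
\[
\zeta_k=e^{i\Theta_k}\xi_k\ \text{ in case (b)},\qquad
\zeta_k=(\xi_k+i\xi_k')/\sqrt2\ \text{ in case (c)},
\]
\[
U_k(t)=m_k^{1/2}\zeta_k(\ep_kt)e^{i\la_kt},\qquad Y_k=U_k+\overline U_k,\qquad
Y=\sum_{k\ge0}Y_k .
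\]
The series converges in mean square. The law of $\zeta_k$ is invariant under
multiplication by unimodular constants, so $Y$ is strictly stationary. In case (c)
it is Gaussian. We have
\[
f(\la)=f_0(\la)+\sum_{k\ge1}\frac{m_k}{\ep_k}\,
\varphi\Big(\frac{|\la|-\la_k}{\ep_k}\Big),\qquad
r(t)=r_0(t)+2\sum_{k\ge1}m_k\widehat\varphi(\ep_kt)\cos\la_kt .
\]
Thus $|r(t)-r_0(t)|\le C\sum\ep_k^\al(1+\ep_k|t|)^{-2}\le C(1+|t|)^{-\al}$. If
$\al=1$ and $\eta_k=k^{-2}$, then $\sum m_k/\ep_k<\infty$, and so $r\in L^1(\R)$.

Let $\psi$ be a non-zero odd smooth function, supported in $\{1\le|x|\le2\}$ and
non-negative on $[1,2]$. Then $\widehat\psi=ib$, where
$b(v)=2\int_1^2\psi(x)\sin(xv)\,dx$ is an odd Schwartz function that is positive on
$(0,1]$. Put
\[
g_0=f_0,\qquad g_k(\la)=T_k^{1-\g}\psi\big(T_k(|\la|-\la_k)\big),\qquad
g=\sum_{k\ge0}g_k .
\]
For $k\ge1$ we have $\|g_k\|_1=CT_k^{-\g}$ and
\begin{equation}\label{ak}
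\int_0^\infty g_k(x)e^{ixt}dx=iT_k^{-\g}b(t/T_k)e^{i\la_kt}.
\end{equation}
So $g\in L^1(\R)$, and
$|a(t)-a_0(t)|\le C\sum T_k^{-\g}(1+|t|/T_k)^{-2}\le C(1+|t|)^{-\g}$. Since
$\ep_k\le1/T_k$, the supports give $fg=f_0g_0$. Hence $0<\sigma^2<\infty$ in
\eqref{sigma}.

The spectrum of $U_k$ and the positive half of the support of $g_k$ lie in
$\mathcal B_k=[\la_k-1/2,\la_k+1/2]$. This interval is at distance at least
$\la_k/4$ from $[-2,2]$, from $-\mathcal B_k$, and from $\pm\mathcal B_j$ for
$j\ne k$.

\emph{Step 2: the central limit theorem for $Y$.} It suffices to show that
\begin{equation}\label{red}
E|Q_T(Y;g)-Q_T(Y_0;g_0)|=o(T^{1/2}).
\end{equation}
The function $g_0$ vanishes on the spectrum of $Y-Y_0$. So \eqref{edge} applies
with the kernel $a_0$, the field $\Xi(t,s)=(Y+Y_0)(t)\,(Y-Y_0)(s)$ and constant
$\omega$. It gives $E|Q_T(Y;g_0)-Q_T(Y_0;g_0)|\le C$.

Let $k\ge1$, and let $x>0$ belong to the support of $g_k$. By \eqref{far},
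$\|d_T(U_k;x)\|\le CT_k$ and $\|d_T(Y-U_k;x)\|\le C/\la_k$. Since $T_k=\la_k$,
\[
E\big|\,|d_T(Y;x)|^2-|d_T(U_k;x)|^2\big|\le C
\]
uniformly in $k$, $x$ and $T$. Both $g_k$ and $|d_T(Y;\cdot)|^2$ are even, and
$\sum\|g_k\|_1<\infty$. So the left side of \eqref{red} is at most
$C+2\sum_{k\ge1}E|R_k(T)|$, where
\[
R_k(T)=\int_0^\infty g_k(x)|d_T(U_k;x)|^2dx .
\]
Using \eqref{ak} and the fact that $R_k(T)$ is real, we find
\begin{gather*}
R_k(T)=m_kT_k^{-\g}\int_0^T\!\!\int_0^Tb\Big(\frac{t-s}{T_k}\Big)\Xi_k(t,s)\,ds\,dt,\\
\Xi_k(t,s)=\operatorname{Im}\big[\zeta_k(\ep_kt)\overline{\zeta_k(\ep_ks)}\big].
\end{gather*}

In case (b), $\Xi_k=0$, and \eqref{red} follows.

In case (c),
$E|\Xi_k(t,s)|\le\|\zeta_k(\ep_kt)\|\,\|\zeta_k(\ep_ks)-\zeta_k(\ep_kt)\|\le\ep_k|t-s|$.
The Fourier transform of $b(\cdot/T_k)$ vanishes on $[-\ep_k/2,\ep_k/2]$, so
$\int_\R b((t-s)/T_k)\Xi_k(t,s)\,ds=0$. By \eqref{edge} and the choice of $q$,
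\[
T^{-1/2}E|R_k(T)|\le CT^{-1/2}m_k\ep_kT_k^{2-\g}\min(T,T_k)
=\frac C{k^2}\,\min\Big(\frac T{T_k},\frac{T_k}T\Big)^{1/2}.
\]
The sum over $k$ tends to zero by dominated convergence. This proves \eqref{red}.

\emph{Step 3: a lower bound for the linear term.} Denote by
\[
\Lambda_k(M)=\frac1{\pi\sqrt{T_k}}\int_0^{T_k}\!\!\int_0^{T_k}M(t)a(t-s)Y_k(s)\,ds\,dt
\]
the contribution of $Y_k$ to $L_{T_k}$. With $F_k$ the spectral measure of $Y_k$,
\begin{gather*}
\|\Lambda_k(M)\|^2=\frac1{\pi^2T_k}\int\Big|\int_0^{T_k}M(t)G_k(\la,t)\,dt\Big|^2F_k(d\la),\\
G_k(\la,t)=\int_0^{T_k}a(t-s)e^{i\la s}ds .
\end{gather*}
The measure $F_k$ gives mass $m_k$ to the set of points $\la=\la_k+y/T_k$ with
$|y|\le1/2$. For such $\la$, the part of $g$ outside $\mathcal B_k$ contributes at
most $8\|g\|_1/\la_k$ to $|G_k|$. So \eqref{ak} gives
\[
G_k(\la,t)=iT_k^{1-\g}e^{i\la_kt}H(y,t/T_k)+O(1/\la_k),\qquad
H(y,x)=\int_0^1b(x-s)e^{iys}ds .
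\]
By the sign of $b$, we have $\operatorname{Re}H(y,0)<0<\operatorname{Re}H(y,1)$.
By continuity there is $x_0\in(0,1/2)$ such that, for all $|y|\le1/2$,
\[
\operatorname{Re}H(y,x)\le-c\ \text{ on }[0,x_0],\qquad
\operatorname{Re}H(y,x)\ge c\ \text{ on }[1-x_0,1].
\]
Let $J$ be an interval of length $|J|\ge1$ contained in $[0,x_0T_k]$ or in
$J_k=[(1-x_0)T_k,T_k]$. One integration by parts shows that
\[
\int_J\cos(\la_kt)e^{i\la_kt}H(y,t/T_k)\,dt=\frac12\int_JH(y,t/T_k)\,dt+O(1/\la_k).
\]
Since $\g<2$, we have $1/\la_k=o(T_k^{1-\g})$. Hence, for all $k\ge k_0$,
\begin{equation}\label{low}
\big\|\Lambda_k\big(\one_J\cos(\la_k\cdot)\big)\big\|\ge c\,m_k^{1/2}T_k^{1/2-\g}|J| .
\end{equation}

\emph{Step 4: the trend.} The intervals $J_k$ are disjoint. So, for any choice of
signs,
\[
M(t)=A\sum_{k\ge k_0}\pm\,T_k^{-\be}\one_{J_k}(t)\cos\la_kt
\]
satisfies \eqref{P}. The variable $\Lambda_k(M)$ involves only the terms of index
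at most $k$. Using $\max_\pm\|\xi\pm\xi'\|\ge\|\xi'\|$, we choose the signs
successively so that $\|\Lambda_k(M)\|$ is at least the norm produced by the $k$-th
term alone. By \eqref{low} and \eqref{size}, $\|\Lambda_k(M)\|\ge cA$ for all
$k\ge k_0$.

If $\be=1$ and $\eta_k=k^{-2}$, we can instead apply \eqref{low} with $J=[0,1]$. It
shows that the norms of the operators $\Lambda_k:L^\infty[0,1]\to L^2(P)$ tend to
infinity. The uniform boundedness principle then gives a bounded $M$, supported in
$[0,1]$, with $\sup_k\|\Lambda_k(M)\|=\infty$.

With either choice, given $K$, we can arrange that $\|\Lambda_k(M)\|^2\ge2K^2$ for
infinitely many $k$. Write $\Lambda_k=\Lambda_k(M)$. In case (c) this variable is
Gaussian. In case (b) it equals $W\cos\Theta_k+W'\sin\Theta_k$, where $(W,W')$ is
centered Gaussian and independent of $\Theta_k$. Its conditional variance given
$\Theta_k$ is then at most $EW^2+EW'^2=2\|\Lambda_k\|^2$. In both cases
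$E\Lambda_k^4\le12\|\Lambda_k\|^4$. By the Paley--Zygmund inequality,
$P(|\Lambda_k|\ge K)\ge1/48$ for those $k$.

Finally, $\Lambda_k$ is symmetric and independent of $D_{T_k}-\Lambda_k$. Hence
$P(|D_{T_k}|\ge K)\ge\frac12P(|\Lambda_k|\ge K)$. This gives \eqref{goal} and
completes the proof of Theorem \ref{T3}. \qed

\subsection{Proof of Theorem \ref{T4}}

The proofs of Theorems \ref{T1} and \ref{T2} give \eqref{block} with some
$\rho\in(1/4,1/2)$. The derivation of \eqref{LV} applies unchanged when $\be=1/4$.
We show that $V_T=o(T)$.

Since $a\in L^1(\R)$, the function $g$ is bounded, and so $fg^2\in L^2(\R)$. By
\eqref{Mj}, $\|P_T\|_2\le CT^{1/4}$ and $\|P_T\|_1\le CT^{3/4}$. For $K>0$, split
the integral $V_T$ according to whether $fg^2\le K$:
\begin{align*}
V_T&\le CK\|P_T\|_2^2+C\|fg^2\one_{\{fg^2>K\}}\|_2\,\|P_T\|_1\|P_T\|_2\\
&\le CKT^{1/2}+CT\,\|fg^2\one_{\{fg^2>K\}}\|_2 .
\end{align*}
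Letting $T\to\infty$ and then $K\to\infty$, we get $V_T=o(T)$. Hence
$\|D_T-B_T\|=\|L_T\|\to0$. Young's inequality gives
$|B_T|\le CT^{-1/2}\int_0^TM^2(t)\,dt$, which proves the second assertion.

For $M(t)=At^{-1/4}\cos\la_0t$ in the non-tapered case,
\[
B_T=\frac1{2\pi}\int_{-T}^Ta(v)c_T(v)\,dv,\qquad
c_T(v)=T^{-1/2}\int_0^{T-|v|}M(t)M(t+|v|)\,dt .
\]
Here $|c_T(v)|\le2A^2$, and $c_T(v)\to A^2\cos\la_0v$ for each $v$. By dominated
convergence and Fourier inversion, $B_T\to A^2g(\la_0)$. \qed

\end{document}
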